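# A SHARP MOMENT CONDITION FOR REDUCING PARTIAL LINEAR HETEROSCEDASTIC REGRESSION MODELS TO GAUSSIAN ONES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the model $Y_i=X_i^T\beta+g(T_i)+\varepsilon_i$ with a regular fixed design and $g$ in a Hölder ball of order $s$ on $[0,1]^d$. The errors are independent and centered. They have given variances, bounded away from zero and infinity, and bounded moments of order $q>2$. Their laws are unknown and may all differ. We ask whether one randomized map can turn the sample into a normal sample with the same means and the same variances, with uniformly vanishing error in total variation. We prove that this is possible if and only if $(2s-d)(q-2)>d$. When the condition fails and $s>d/2$, we determine the power of $n$ by which the variances must be inflated. The positive result has a version for an unknown, sufficiently smooth variance function.

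**Key Words and Phrases:** Asymptotic normality, heteroscedasticity, Le Cam deficiency, least favourable distribution, partial linear model, triangular transport.

## 1 INTRODUCTION

Earnings functions and wage curves are often written as a partial linear model
$$Y_i=X_i^T\beta+g(T_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$
with $X_i\in\mathbb R^p$ and $T_i\in[0,1]^d$. In such applications the spread, skewness and tails of the errors change from one individual to the next. Liang, Härdle and Werwatz (1997) showed that a kernel-type estimator of $g(t)$ remains consistent and asymptotically normal under heteroscedasticity. This justifies normal theory for one estimator at one point. We ask when normal theory is justified for all inference about $(\beta,g)$ at once, with no increase in the noise level.

Several authors have studied this kind of question under stronger conditions on the errors. For normal errors, Brown and Low (1996) and Reiß (2008) proved equivalence with white noise when $s>d/2$; see also Carter (2007) for unknown variances and Jirak, Meister and Rohde (2026) for additive models. Grama and Nussbaum (2002) allowed a known, smooth error density, for $d=1$ and $s>1/2$. Cai and Zhou (2009) obtained a Gaussian experiment from local medians when $d=1$, $s>3/4$ and the errors are i.i.d. with an unknown, regular, symmetric density. Lou, Bresler and Pananjady (2024) constructed reductions from particular known location families. None of these results covers errors that are restricted only by moments.

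Let $\sigma_i^2=E\varepsilon_i^2$ be given, and for $\Lambda\ge1$ put
$$\delta_n(\Lambda)=\inf_{\mathcal K}\ \sup\ \Big\|\mathcal L(\mathcal K Y)-\bigotimes_{i=1}^n N\big(X_i^T\beta+g(T_i),\,\Lambda\sigma_i^2\big)\Big\|_{TV}.$$
The infimum is over randomized maps $\mathcal K$, which may use the design and the $\sigma_i$. The supremum is over $\beta\in\mathbb R^p$, over $g$ in a Hölder ball of order $s$, and over all independent centered errors with these variances and a fixed bound on their $q$th moments. Define
$$\kappa=\frac d{2s}+\frac1{q-1},\qquad \gamma=\frac{\kappa-1}{\kappa+1}.$$
Under Assumptions 1 and 2 below we prove that
$$\delta_n(1)\to0\iff\kappa<1\iff(2s-d)(q-2)>d. \tag{2}$$
When $\kappa<1$, normal errors are therefore asymptotically least favourable in every decision problem about $(\beta,g)$ with bounded loss. When $\kappa>1$, we have $\delta_n(1)\to1$. If moreover $s>d/2$, then $\delta_n(n^a)$ tends to one for $0\le a<\gamma$ and to zero for $a>\gamma$.

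The map is a nonlinear version of recursive least squares. It takes in the observations in random order, each by a triangular transport in the sense of Rosenblatt (1952) and Knothe (1957). Passing from coarse to fine scales by quantile transformations goes back to Komlós, Major and Tusnády (1975), and was used to compare experiments by Brown, Carter, Low and Zhang (2004). Those constructions need the law of the data. Here the transported density is affine in the new observation, which removes that need. We also use Lindeberg's telescoping argument and the sample splitting of Nussbaum (1996).

Section 2 describes the transformation and the assumptions. Section 3 bounds its error for a fixed sample size. Section 4 proves the results stated above and treats unknown variances. Section 5 gives examples, and two lemmas are collected in the Appendix.

## 2 THE TRANSFORMATION

Let $x_i$, $i\in I$, be independent observations with variances close to one. Suppose that those with $i\in I_0$ are already normal and that the others satisfy $|x_j|\le\tau$. For $S\subset I$ write $\langle f,f'\rangle_S=\sum_{i\in S}f_if'_i$. Let $\{0\}=V_0\subset V_1\subset\dots\subset V_J=V$ be subspaces of $\mathbb R^I$ such that
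$$f_j^2\le\lambda_\ell\|f\|_{I_0}^2\qquad(f\in V_\ell,\ j\in I\setminus I_0), \tag{3}$$
where $\lambda_1\le\dots\le\lambda_J\le1/2$.

We maintain a linear functional $\xi$ on $V$, starting from $\xi(f)=\langle f,x\rangle_{I_0}$. The remaining indices are visited in uniformly random order. Let $j$ be the current index, and let $S$ consist of $I_0$, the earlier indices and $j$. Give $V$ the inner product $\langle\cdot,\cdot\rangle=\langle\cdot,\cdot\rangle_S$ and use it to identify functionals with vectors.

Define $a\in V$ by $\langle a,f\rangle=f_j$, and let $a_\ell$ be its component in $V_\ell\ominus V_{\ell-1}$. Put $\alpha_\ell=\|a_\ell\|$, $t_0=1$ and $t_\ell=1-\alpha_1^2-\dots-\alpha_\ell^2$. By (3), $t_\ell\ge1-\lambda_\ell$. Set
$$b_\ell=\frac1{t_{\ell-1}+\sqrt{t_{\ell-1}t_\ell}},\qquad b'_\ell=\frac1{\sqrt{t_{\ell-1}t_\ell}},\qquad Bz=z-\sum_\ell\langle a_\ell,z\rangle\Big(b_\ell a_\ell+b_\ell'\sum_{k>\ell}a_k\Big).$$
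Along the nonzero $a_\ell$, the matrix of $B$ is lower triangular, with diagonal entries $1-b_\ell\alpha_\ell^2=t_\ell b'_\ell$ and entries $-b'_\ell\alpha_k\alpha_\ell$ for $k>\ell$. On the orthogonal complement $B$ is the identity. Since $\sum_{\ell<k}(b_\ell'\alpha_\ell)^2=1/t_{k-1}-1$, multiplication gives
$$BB^T=\mathrm{Id}-aa^T. \tag{4}$$
This is the usual Cholesky factor of a rank-one modification (Gill et al., 1974).

By the implicit function theorem, the equation
$$\int_0^{\psi(v,e)}\exp(vt-e^2t^2/2)\,dt=1$$
defines a smooth function $\psi$ near the origin, with $\psi(0,0)=1$ and $\partial_v\psi(0,0)=-1/2$. Let $\Phi$ be the standard normal distribution function and $\varphi$ the standard normal density in any dimension. For real $\zeta$ and small $e$ and $e\zeta$, the number $z=\zeta-e\psi(e\zeta,e)$ satisfies $\Phi(z)=\Phi(\zeta)-e\varphi(\zeta)$. Hence
$$\varphi(z)\,dz/d\zeta=\varphi(\zeta)(1+e\zeta). \tag{5}$$

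For $y\in V$ write $u_\ell=\langle a_\ell,y\rangle$, $U_\ell=u_1+\dots+u_\ell$, $U_0=0$ and $U=U_J$. Fix a small $c_*>0$ depending only on $J$, and suppose that $\tau\sqrt{\lambda_J}\le c_*$. On the set $\mathcal B_j=\{y:\max_\ell|u_\ell|\le c_*/\tau\}$ define, for $|x|\le\tau$,
$$x^{(\ell)}=\frac{x}{1+xU_{\ell-1}},\qquad D_\ell=x^{(\ell)}\psi\big(x^{(\ell)}u_\ell,\,x^{(\ell)}\alpha_\ell\big),\qquad\Gamma_x(y)=y-\sum_\ell D_\ell a_\ell .$$
The map $\Gamma_x$ is triangular. By (5) it is strictly increasing in each diagonal coordinate, so it is injective. As $\prod_\ell(1+x^{(\ell)}u_\ell)=1+xU$, equation (5) also gives
$$\varphi(\Gamma_x(y))\det\Gamma_x'(y)=\varphi(y)(1+xU). \tag{6}$$

The update replaces $\xi$ by $\Gamma_{x_j}^{-1}(B^{-1}\xi)$ when this is defined, and by $B^{-1}\xi$ otherwise. After the last index we regard $\xi$ as a vector in $V\subset\mathbb R^I$ and add an independent standard normal vector in $V^\perp$. We call the result $x^*$.

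We now state the assumptions on model (1). The dimensions $p$ and $d$ are fixed, and $c,C$ denote positive constants that do not depend on $n$. The ball $\mathcal H(s,L)$ consists of the functions whose derivatives up to order $\lceil s\rceil-1$ are bounded by $L$, those of the highest order being Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$. The letters $M$ and $D$ denote powers of $2^d$. Let $\mathcal P_M$ be the space of piecewise polynomials of degree less than $s$ on the partition of $[0,1]^d$ into $M$ equal cubes. With $\nu=s/d$, every $g\in\mathcal H(s,L)$ is uniformly within $CM^{-\nu}$ of $\mathcal P_M$.

**Assumption 1.** The design is nonrandom and $|X_i|\le C_0$. For each $a<1$ and all large $n$:

(i) every cube in $[0,1]^d$ of volume $v\ge n^{-a}$ contains between $nv/C_0$ and $C_0nv$ of the $T_i$;

(ii) $\sum_i\{X_i^Tb+\pi(T_i)\}^2\ge n|b|^2/C_0$ for all $b\in\mathbb R^p$, $\pi\in\mathcal P_M$ and $M\le n^a$.

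**Assumption 2.** The errors range over all independent variables with $E\varepsilon_i=0$, $E\varepsilon_i^2=\sigma_i^2$ and $\|\varepsilon_i\|_q\le K$. Here $C_0^{-1}\le\sigma_i\le C_0$, $2<q<\infty$ and $K>C_0\|N(0,1)\|_q$.

**Remark 1.** Condition (ii) says that $X$ cannot be reproduced by smoothing in $T$. It plays the part of the design condition of Speckman (1988). The lower bound on $K$ ensures that normal errors belong to the class with room to spare. No smoothness of $i\mapsto\sigma_i$ is assumed, and the errors need not have densities.

## 3 RATE OF APPROXIMATION

In this section constants depend only on $J$. Put $h_i=Ex_i$ and $r_\ell=\min_{f\in V_\ell}\|h-f\|_I$. Let $\rho$ bound the absolute residuals of the least squares fit of $h$ by $V_\ell$ on $S$, for all $0\le\ell\le J$ and $I_0\subset S\subset I$. The case $\ell=0$ gives $|h_i|\le\rho$.

**Theorem 1.** *Suppose that (3) holds, that $x_i\sim N(h_i,1)$ for $i\in I_0$, and that $|I\setminus I_0|\le N$ with $N\ge2$. For $j\notin I_0$ assume*
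$$|x_j|\le\tau,\qquad|Ex_j^2-1|\le w,\qquad E|x_j|^3\le K_3,$$
*where $\tau,K_3\ge1$. If $\tau(\rho+\sqrt{\lambda_J})$ is less than a sufficiently small constant, then*
$$\|\mathcal L(x^*)-N(h,\mathrm{Id})\|_{TV}\le r_J+C\mathcal E\log N+CN^2e^{-c/(\tau^2\lambda_J)},$$
*where*
$$\mathcal E=K_3\sqrt N\rho^2+\sum_{\ell=1}^Jr_{\ell-1}\big(w+K_3\sqrt{\lambda_\ell}\big).$$

**Proof.** *Step 1: reduction to one update.* Let $G_S$ be the law that $f\mapsto\langle f,x\rangle_S$ would have if $x\sim N(h,\mathrm{Id})$. Let $\mathcal K_{S,j}$ be the transition kernel of the update, averaged over $x_j$. Let $L_S$ be the law of $\xi$ given that exactly the indices in $S$ have been used, and put $k=|S\setminus I_0|$.

The last index used is uniform on $S\setminus I_0$, and its observation is independent of the preceding state. Therefore $L_S=k^{-1}\sum_jL_{S\setminus j}\mathcal K_{S,j}$, and $L_{I_0}=G_{I_0}$. We shall show that
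$$\Big\|k^{-1}\sum_{j\in S\setminus I_0}G_{S\setminus j}\mathcal K_{S,j}-G_S\Big\|_{TV}\le\frac{C\mathcal E}k+CNp_*,\qquad p_*=Ce^{-c/(\tau^2\lambda_J)}. \tag{7}$$
Kernels contract total variation, so induction on $k$ then gives $\|L_I-G_I\|_{TV}\le C\mathcal E\log N+CN^2p_*$. If $\xi\sim G_I$, the output is normal with identity covariance, and its mean is the projection of $h$ on $V$. This accounts for the term $r_J$. We may assume $Np_*\le1/2$, since otherwise the theorem is trivial.

*Step 2: the means.* Fix $S$. Then $G_S=N(m',\mathrm{Id})$, where $m'$ is the least squares fit of $h$ by $V$ on $S$. Neither $m'$ nor the spaces $V_\ell\ominus V_{\ell-1}$ depend on $j$.

Now fix $j$ and suppress it, writing $x=x_j$ and $h=h_j$. We have $G_{S\setminus j}=N(m'-ha,\mathrm{Id}-aa^T)$. Under this law (4) shows that $B^{-1}\xi\sim N(m,\mathrm{Id})$, where $m'=Bm+ha$.

Let $\mu_\ell=\langle a_\ell,m\rangle$. The residual at $j$ of the fit by $V_\ell$ is $e_\ell=h-\sum_{i\le\ell}\langle a_i,m'\rangle$. Taking the inner product of $m'=Bm+ha$ with $a_\ell$ gives
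$$e_{\ell-1}-e_\ell=t_\ell b'_\ell\mu_\ell+\alpha_\ell^2\Big(h-\sum_{i<\ell}b'_i\mu_i\Big).$$
By induction, $b'_\ell\mu_\ell=e_{\ell-1}/t_{\ell-1}-e_\ell/t_\ell$. Restoring the index $j$, we obtain
$$|\mu_{j\ell}|\le C\rho,\qquad\sum_j\mu_{j\ell}^2\le Cr_{\ell-1}^2 . \tag{8}$$

*Step 3: the density after the update.* The map $\Gamma_x$ changes $u_\ell$ by at most $C\tau\lambda_J\le c_*/(2\tau)$. Solving for $u_1,\dots,u_J$ in turn shows that $\Gamma_x(\mathcal B_j)$ contains $\{z:\max_\ell|\langle a_\ell,z\rangle|\le c_*/(2\tau)\}$. By (8) and the normal tail bound, $B^{-1}\xi$ misses this set with probability at most $p_*$. Likewise $G_S(\mathcal B_j^c)\le p_*$.

By (6), $G_{S\setminus j}\mathcal K_{S,j}$ is the sum of $R_j1_{\mathcal B_j}\cdot G_S$ and a nonnegative measure of mass at most $p_*$. Here
$$R_j=E_x\{(1+xU)e^\Delta\},\qquad\Delta=\Delta_0-hU+\Theta-\sum_\ell\mu_\ell D_\ell,$$
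$$\Theta=\sum_\ell\mu_\ell\{b_\ell u_\ell+b'_\ell(U-U_\ell)\},\qquad\Delta_0=\tfrac12\langle m'+m,\,m'-m\rangle .$$
The vector $m'-m$ is a combination of the $a_\ell$ with coefficients $O(\rho)$, so $\Delta_0=O(\rho^2)$. Writing $\partial_i=\partial/\partial u_i$, we have on $\mathcal B_j$
$$|\Delta|\le C\rho(1+|x|)\le C,\qquad|\partial_i\Delta|\le C\rho(1+x^2). \tag{9}$$
In particular $0\le R_j\le C$.

The set $\mathcal B=\bigcap_j\mathcal B_j$ is convex, and $G_S(\mathcal B^c)\le Np_*$. Since $\int_{\mathcal B_j}R_j\,dG_S\in[1-p_*,1]$, the mean of $R_j$ under $G_S(\cdot\mid\mathcal B)$ is $1+O(Np_*)$. The left side of (7) is therefore at most $CNp_*+k^{-1}\mathrm{sd}(\sum_jR_j\mid\mathcal B)$. It remains to bound this standard deviation by $C\mathcal E$.

*Step 4: expansion.* Using $Ex=h$, we have the identity
$$R_j-1=\sum_\ell\mu_\ell\{A_\ell+(U-U_\ell)A'_\ell\}+Q, \tag{10}$$
where
$$A_\ell=b_\ell u_\ell-E_x\{(1+xU_\ell)D_\ell\},\qquad A'_\ell=b'_\ell-E_x(xD_\ell),$$
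$$Q=\Delta_0(1+hU)-h^2U^2+hU\Theta+E_x\{(1+xU)(e^\Delta-1-\Delta)\}.$$
By (9), $|\partial_iQ|\le CK_3\rho^2$.

The functions $A_\ell$ and $A'_\ell$ depend only on $u_1,\dots,u_\ell$. Indeed, $D_\ell=x\Psi_\ell(xu_1,\dots,xu_\ell,x\alpha_\ell)$ for a fixed smooth function $\Psi_\ell$ with $\Psi_\ell(0)=1$. The values of $\psi$ and $\partial_v\psi$ at the origin give
$$(1+v_1+\dots+v_\ell)\Psi_\ell(v,e)=1+v_\ell/2+O(|v|^2+e^2).$$
Also $b_\ell=1/2+O(\lambda_\ell)$ and $b'_\ell=1+O(\lambda_\ell)$. Put $s_\ell=\sqrt{\lambda_\ell}+\sum_{i\le\ell}|u_i|$. Taylor's theorem gives
$$\partial_iA_\ell=1_{\{i=\ell\}}(b_\ell-Ex^2/2)+O(K_3s_\ell),\qquad A'_\ell=b'_\ell-Ex^2+O(K_3s_\ell).$$
Thus, on $\mathcal B_j$,
$$|\partial_iA_\ell|+|A'_\ell|\le C(w+K_3s_\ell),\qquad|\partial_iA'_\ell|\le CK_3 . \tag{11}$$
Under $G_S$ we have $u_i\sim N(e_{i-1}-e_i,\alpha_i^2)$, so $Es_\ell^2\le C(\lambda_\ell+\rho^2)$. Together with (8), this yields
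$$\sum_j\mu_{j\ell}^2\,E(w+K_3s_{j\ell})^2\le C\mathcal E^2 . \tag{12}$$

*Step 5: summation over $j$.* For any real numbers $v_j$, the vector $\sum_jv_ja_{j\ell}$ is the orthogonal projection on $V_\ell\ominus V_{\ell-1}$ of $v$, extended by zero on $I_0$. Hence
$$\Big\|\sum_jv_ja_{j\ell}\Big\|^2\le\sum_jv_j^2 . \tag{13}$$

Write $U-U_\ell=(e_\ell-e_J)+Z_\ell$, where $Z_\ell=\sum_{i>\ell}\langle a_i,y-m'\rangle$. Then (10) becomes
$$R_j-1=F_j+\sum_\ell\mu_{j\ell}A'_{j\ell}Z_{j\ell},$$
and (11) gives
$$|\partial_iF_j|\le CK_3\rho^2+C\sum_\ell|\mu_{j\ell}|(w+K_3s_{j\ell}).$$

A normal law with identity covariance, conditioned on a convex set, satisfies $\mathrm{Var}\,F\le E\|\nabla F\|^2$ (Brascamp and Lieb, 1976). By (12) and (13),$$\mathrm{Var}\Big(\sum_jF_j\Bigm|\mathcal B\Big)\le\sum_{i}\sum_jE\{(\partial_iF_j)^2\mid\mathcal B\}\le C\mathcal E^2 .$$

For the remaining terms fix $\ell$, and set $A'_{j\ell}=0$ when $\max_{i\le\ell}|u_{ji}|>c_*/\tau$. This changes nothing on $\mathcal B$. Under $G_S$, given the projection of $y$ on $V_\ell$, the sum $\sum_j\mu_{j\ell}A'_{j\ell}Z_{j\ell}$ is centered normal. By (13), its conditional variance is at most $J\sum_j(\mu_{j\ell}A'_{j\ell})^2$. By (11) and (12), its second moment is at most $C\mathcal E^2$. Conditioning on $\mathcal B$ at most doubles this bound, and (7) follows. ∎

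## 4 ASYMPTOTIC NORMALITY OF THE TRANSFORMED SAMPLE

Theorem 1 enlarges a sample that is already normal. After a pilot estimate has been subtracted, a sufficiently small normal sample can be simulated without any data. A bounded number of enlargements then gives the following result.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and $s>d/2$. If $a\ge0$ and $a>\gamma$, then $\delta_n(n^a)=O(n^{-c})$ for some $c>0$. In particular, $\delta_n(1)=O(n^{-c})$ if $\kappa<1$.*

**Proof.** *Step 1: preparation.* Normal noise can always be added to the output, so we may take $a<1$. Put $\Lambda=n^a$. Add independent $N(0,(\Lambda-1)\sigma_i^2)$ noise to $Y_i$ and divide by $\sqrt\Lambda\sigma_i$. The resulting variables $\tilde Y_i$ have variance one and means $\theta_i$. We must produce $N(\theta,\mathrm{Id})$.

The vector $\theta$ is within $C\Lambda^{-1/2}M^{-\nu}$, in maximum norm, of the space
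$$W_M=\big\{\big(\{X_i^Tb+\pi(T_i)\}/\sigma_i\big)_{i\le n}:\ b\in\mathbb R^p,\ \pi\in\mathcal P_M\big\}.$$
Call a set $I$ *$(M,N)$-regular* if $c(N/n)\|f\|^2\le\|f\|_I^2\le C(N/n)\|f\|^2$ for all $f\in W_M$.

Let $\omega=n^\eta$, where $\eta>0$ will be chosen small. Write $u\lesssim v$ if $u\le C\omega^{C'}v$ with $C'$ independent of $\eta$. Set
$$D\asymp(n/\Lambda)^{1/(2\nu+1)},\qquad\rho_0=\omega\sqrt{D/n},\qquad M(N)\asymp\omega^3(N/\Lambda)^{1/(2\nu)},$$
and $N_k=\min\{n,\ \omega^{k-3}n/D\}$. Then $N_k=n$ after boundedly many steps. For small $\eta$, large $n$ and $N_0\le N\le n$,
$$\Lambda^{-1/2}D^{-\nu}\asymp\sqrt{D/n},\qquad N\ge\sqrt n,\qquad D\le M(N)\le Nn^{-c}, \tag{14}$$
with $c$ independent of $\eta$.

Give the indices independent uniform labels in $[0,1]$. Let $A_k$ contain those with label below $N_k/(2n)$, and $A'_k$ those with label above $1-N_k/(2n)$. These chains end in complementary sets $A$ and $A'$. Divide each of these into $G=\lceil\log^2n\rceil$ groups, using equal intervals of labels. By Lemma A.1, we can fix the labels so that all $A_k$ and $A'_k$ are $(M(N_{k+1}),N_k)$-regular and all groups are $(D,n/G)$-regular.

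Lemma A.2, applied to the observations in $A'$, gives $\hat\theta\in W_D$ such that $h^0=\theta-\hat\theta$ satisfies $\max_i|h^0_i|\le\rho_0$ with probability at least $1-1/n$. Condition on observations in $A'$ for which this holds. A standard normal vector on $A_0$ is then within $C\sqrt{N_0}\rho_0=C\omega^{-1/2}$ of $N(h^0_{A_0},\mathrm{Id})$.

*Step 2: one enlargement.* Suppose we have a vector with law $N(h^0_{A_{k-1}},\mathrm{Id})$, independent of the observations in $A_k\setminus A_{k-1}$. We apply Theorem 1 with $I_0=A_{k-1}$ and $I=A_k$. Write $N=N_k$, so that $|I|\le CN$.

Choose $D=M_1\le\dots\le M_J=M(N)$ with $M_\ell/M_{\ell-1}\le\omega$ and $J\le2+2/\eta$. Let $V_\ell$ be the restriction of $W_{M_\ell}$ to $I$. By Lemma A.1(a), condition (3) holds with $\lambda_\ell=C\omega M_\ell/N$. For $j\in I\setminus I_0$ put
$$x_j=(\tilde Y_j-\hat\theta_j)\,1\{|\tilde Y_j-\hat\theta_j|\le\tau\},\qquad\tau^2=\tau_N^2=\frac N{\omega^5M(N)} .$$

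The effect of truncation is measured by $\chi_N=\sqrt N\Lambda^{-q/2}\tau^{1-q}$. Substituting for $\tau$ gives
$$\chi_N\lesssim\big(N^{\kappa-1}\Lambda^{-\kappa-1}\big)^{(q-1)/2}\le n^{-c}, \tag{15}$$
with $c$ independent of $\eta$. If $\kappa<1$, this uses $N\ge\sqrt n$. If $\kappa\ge1$, it uses $N\le n$ and $a>\gamma$.

The variable $\tilde Y_j-\hat\theta_j$ is the sum of a normal variable with bounded mean and variance, and a variable with $q$th moment $O(\Lambda^{-q/2})$. Since $\tau\ge n^c$, Markov's inequality yields
$$|h_j-h_j^0|\le C\chi_N/\sqrt N,\qquad w\le\rho_0^2+C\chi_N\tau/\sqrt N .$$
We can take $K_3=C$ if $q\ge3$, and $K_3=C(1+\Lambda^{-q/2}\tau^{3-q})$ if $q<3$. In both cases $K_3\le C\tau$.

By (15), $\max_i|h_i|\le2\rho_0$. Lemma A.1(b) therefore allows $\rho=C\omega\rho_0$. It follows that $\tau^2\rho^2\le C/\omega$ and $\tau^2\lambda_J\le C\omega^{-4}$. Theorem 1 applies, and its exponential term is negligible.

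Because $\hat\theta\in W_D$, we have
$$r_0\le C\sqrt N\rho_0,\qquad r_\ell\le C\sqrt{N/\Lambda}\,M_\ell^{-\nu}+C\chi_N\quad(\ell\ge1).$$
In particular $r_J\le C\omega^{-3\nu}+C\chi_N$. As $\nu>1/2$, the quantity $\Lambda^{-1/2}M^{1/2-\nu}$ decreases in $M$, and by (14) it is of order $D/\sqrt n$ at $M=D$. Hence
$$\sqrt N\rho^2\lesssim\frac D{\sqrt n},\qquad r_{\ell-1}\sqrt{\lambda_\ell}\lesssim\frac D{\sqrt n}+\frac{\chi_N}\tau,\qquad r_{\ell-1}w\le r_0w\lesssim\frac D{\sqrt n}+\chi_N .$$

It remains to account for the factor $K_3$ when $q<3$. Since $\tau_N\le C\tau_n$ and $D\tau_n^2\le n$,
$$\Lambda^{-q/2}\tau_N^{3-q}\frac D{\sqrt n}\le C\chi_n\frac{D\tau_n^2}n\le C\chi_n .$$
Altogether $\mathcal E\lesssim D/\sqrt n+\chi_N+\chi_n$. Each of these three terms is $\lesssim n^{-c}$ with $c$ independent of $\eta$. Fix $\eta$ small enough. The output is then within $O(n^{-c})$ of $N(h,\mathrm{Id})$, and so also of $N(h^0_{A_k},\mathrm{Id})$.

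*Step 3: completion.* Perform Step 2 for each $k$ and add $\hat\theta_A$ to the final output. The errors add, and the target $N(\theta_A,\mathrm{Id})$ does not depend on $\hat\theta$. Thus the joint law of the output and $\tilde Y_{A'}$ is within $O(n^{-c})$ of the product $N(\theta_A,\mathrm{Id})\otimes\mathcal L(\tilde Y_{A'})$.

Now exchange the roles of $A$ and $A'$, computing the pilot estimate from the transformed observations in $A$. The same argument gives $N(\theta,\mathrm{Id})$ up to $O(n^{-c})$. ∎

**Remark 2.** Let $\kappa<1$ and $\Lambda=1$, and put $\gamma_0=d/(4s+2d)$. Suppose that the true variances differ by $O(n^{-b})$ from the values $\sigma_i^2$ used in the construction, where $b>\gamma_0$. The only change in the proof is an extra $O(n^{-b})$ in $w$. Its contribution to $\mathcal E$ is $\lesssim\sqrt D\,n^{-b}\asymp n^{\gamma_0-b}$. Theorem 2 therefore remains true, and the output has the variances used in the construction.

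The next theorem shows that Theorem 2 is sharp, and completes the proof of (2). Its proof hides the mean in rare outliers, as in Bahadur and Savage (1956), and counts correct decisions, as in Brown and Zhang (1998).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, and let $s>d/2$, $\kappa\ge1$ and $\Lambda_n\ge1$. If $\Lambda_n=O(n^\gamma)$, then $\liminf\delta_n(\Lambda_n)>0$. If $\Lambda_n=o(n^\gamma)$, then $\delta_n(\Lambda_n)\to1$. If instead $s\le d/2$, then $\delta_n(1)\to1$.*

**Proof.** Let $s>d/2$, take $\beta=0$ and put $m=n/\Lambda_n$, which tends to infinity. Fix $u>0$ and choose $M\asymp(\sqrt m/u)^{1/\nu}$. The constants below do not depend on $u$.

Take a smooth function with values in $[0,1]$, supported inside the unit cube and equal to one on a subcube. Let $f_1,\dots,f_M$ be its copies on the $M$ cubes. For $z\in\{-1,1\}^M$ put
$$g_z=A\sum_kz_kf_k,\qquad A=cM^{-\nu}\asymp u/\sqrt m .$$
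For small $c$, all $g_z$ belong to $\mathcal H(s,L)$.

Let $x=(c'/A)^{1/(q-1)}$. For $T_i$ in cube $k$, generate
$$Y_i=z_kxB_i+G_i,\qquad B_i\sim\text{Bernoulli}\big(Af_k(T_i)/x\big),\qquad G_i\sim N\big(0,\sigma_i^2-\mathrm{Var}(xB_i)\big),$$
with all $B_i$ and $G_i$ independent. This is possible because $\mathrm{Var}(xB_i)\le Ax\to0$. Then $Y_i$ has mean $g_z(T_i)$ and variance $\sigma_i^2$. Also $E(xB_i)^q\le c'$, so Assumption 2 holds when $c'$ is small.

In the normal experiment, estimate $z_k$ by the sign of $\sum_if_k(T_i)Y_i$. These decisions are independent. By Assumption 1(i), each is correct with probability at least
$$\Phi\big(cA\sqrt{m/M}\big)\ge\tfrac12+4\vartheta,\qquad\vartheta=c''u/\sqrt M .$$

In the experiment just constructed, let $P$ be the largest probability that a given cube contains an index with $B_i=1$. Then $P\le CnA/(Mx)$. Since $x\sqrt M\asymp(\sqrt m/u)^\kappa$,
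$$\frac P\vartheta\le\frac{Cn}{x\sqrt{mM}}\le Cu^\kappa(\Lambda_n/n^\gamma)^{(\kappa+1)/2}. \tag{16}$$

Suppose that the right side is at most 2, and draw $z$ uniformly. Given all the $B_i$ and the data, the signs of the cubes without an outlier are independent and fair. For any randomized rule, the number of correct signs is thus stochastically at most $\mathrm{Bin}(M,\frac12+\vartheta)$.

Compare the probabilities, in the two experiments, of at least $M(\frac12+2\vartheta)$ correct signs. The central limit theorem gives
$$\liminf\delta_n(\Lambda_n)\ge\Phi(4c''u)-\Phi(-2c''u).$$
If $\Lambda_n=O(n^\gamma)$, then (16) permits some small $u>0$. If $\Lambda_n=o(n^\gamma)$, it permits every $u$.

Finally, if $s\le d/2$, choose $s'>d/2$ with $d/(2s')+1/(q-1)>1$. For small $L'$ we have $\mathcal H(s',L')\subset\mathcal H(s,L)$, and the preceding argument applies with $s'$. ∎

The loss in this proof involves only $g$. Below the threshold, normal errors therefore cease to be least favourable even if the procedure may be tailored to the decision problem.

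We next let the variances be unknown. Put $\gamma_1=\min\{s/(2s+d),\,1-2/q\}$. If $\kappa<1$, then $2s>d$ and $1-2/q>d/(4s-d)$, so $\gamma_1>\gamma_0$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and $\kappa<1$. Let $\sigma_i^2=H(T_i)$ for an unknown $H\in\mathcal H(t,L)$, where $t>2d\gamma_0/(\gamma_1-\gamma_0)$. There is a randomized map, not depending on $H$, whose output is uniformly within $O(n^{-c})$ in total variation of a pair $(Y^*,v)$ with the following properties. The law of $v$ depends on the unknowns only through $H$, and $\max_i|v_i-\sigma_i^2|=o(n^{-\gamma_0})$. Given $v$, the $Y_i^*$ are independent $N(X_i^T\beta+g(T_i),v_i)$.*

**Proof.** Choose $b>\gamma_0$ so that $b+2e<\gamma_1$, where $e=bd/t$, and let $M\asymp n^e$. Apply Lemma A.2 with $\Lambda=1$ and with $C_0$ in place of each $\sigma_i$. This gives residuals $\hat\varepsilon_i$ with $\max_i|\hat\varepsilon_i-\varepsilon_i|\le Cn^{-s/(2s+d)}\log n$ on an event $\Omega$ of probability at least $1-1/n$.

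On each of the $M$ cubes, fit a polynomial of degree less than $t$ to the $\hat\varepsilon_i^2$ by least squares. Let $\hat\vartheta_k$ be the coefficients after the cube is rescaled to unit size, and let $\vartheta_k$ be those obtained from the $\sigma_i^2$. By (17) below, each coefficient is a sum of $O(n/M)$ terms with weights $O(M/n)$.

For independent centered variables and $1\le r\le2$, one has $E|\sum Z_i|^r\le2\sum E|Z_i|^r$ (von Bahr and Esseen, 1965). With $r=\min(2,q/2)$ we obtain
$$E|\hat\vartheta_k-\vartheta_k|1_\Omega\le Cn^{-s/(2s+d)}\log n+C(M/n)^{1-1/r}\le Cn^{e-\gamma_1}.$$

Round the coefficients to a grid of mesh $n^{-b}$ with an independent uniform shift, a device also used by Impagliazzo et al. (2022). The rounded vectors $\hat\vartheta$ and $\vartheta$ agree except with probability $O(n^{b+2e-\gamma_1}+1/n)$.

The rounded $\vartheta$ defines fitted variances $v_i=\sigma_i^2+O(n^{-b})$, which depend only on $H$ and the shift. Run the map of Theorem 2 with the variances defined by the rounded $\hat\vartheta$, clipped to $[C_0^{-2}/2,\,2C_0^2]$. Outside the exceptional event this is the same as running it with $v$. Remark 2, applied conditionally on the shift, completes the proof. ∎

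## 5 EXAMPLES

Assumptions 1 and 2 are in force throughout this section.

For a Lipschitz function of one variable, (2) holds exactly when $q>3$. For $2<q\le3$ the critical inflation factor is $n^{(3-q)/(3q-1)}$. For $d=1$ and $s=2$ the condition is $q>7/3$. In the Lipschitz case with $q>3$, Theorem 4 covers unknown variance functions of any smoothness $t>2$.

Let $\kappa<1$, and consider a loss with values in $[0,1]$ that depends on $(\beta,g)$ and the decision. A rule designed for normal errors, applied to the transformed sample, has its normal-theory risk up to $O(n^{-c})$, uniformly over the error laws. Conversely, normal errors satisfy Assumption 2. Hence the minimax risks in the two models, over any subset of $\mathbb R^p\times\mathcal H(s,L)$, differ by $O(n^{-c})$. For instance, a normal-theory confidence band for an experience profile keeps both its coverage and the distribution of its width. A test of concavity keeps its whole power function on the ball.

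The estimator $g_n$ of Liang, Härdle and Werwatz (1997) is linear in the responses. When $\kappa<1$ and it is computed from the transformed sample, the entire process $g_n(\cdot)$ is within $O(n^{-c})$, in total variation, of the Gaussian process with the mean and covariance of the original estimator.

These statements are asymptotic. We have not studied the transformation numerically, and have not tried to optimize the exponent $c$.

## 6 APPENDIX

Here $W_M$ and regular sets are as in the proof of Theorem 2, Assumption 1 holds, and $M\le n^{1-c}$.

**Lemma A.1.**

*(a) If $f\in W_M$ has coefficient vector $b$, then $|b|^2\le C\|f\|^2/n$ and $\max_if_i^2\le C(M/n)\|f\|^2$.*

*(b) Let $I_0\subset S\subset I$, where $I_0$ is $(M,N')$-regular, $I$ is $(M,N)$-regular and $N'\le N$. The least squares fit $f\in W_M$ of a vector $v$ on $S$ satisfies $\max_{i\le n}|f_i|\le C(N/N')\max_{i\in S}|v_i|$.*

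*(c) Let $Mn^c\le N\le n$. A set containing each index independently with probability $N/(2n)$ is $(M,N)$-regular with probability at least $1-1/n$, for large $n$.*

**Proof.** (a) By equivalence of norms, a polynomial of fixed degree on a cube has modulus at least half its maximum on a subcube of fixed relative size. Assumption 1(i) therefore gives, for each cube $Q$ of the partition,
$$\sup_Q\pi^2\le C\frac Mn\sum_{T_i\in Q}\pi(T_i)^2 . \tag{17}$$
The bound on $b$ follows from Assumption 1(ii). It implies $\sum_i\pi(T_i)^2\le C\|f\|^2$, and (17) gives the second claim.

(b) We may assume $\max_S|v_i|=1$. Regularity, applied to the indicators of the cubes, shows that $I$ has at most $CN/M$ points in each cube. Hence $\|f\|_S^2\le\|v\|_S^2\le CN$. By (a) and the regularity of $I_0$, $|b|^2\le CN/N'$.

On each cube, the polynomial part of $f$ is the least squares fit of $v_i-X_i^Tb/\sigma_i$. Its sum of squares over the points of $S$ in that cube is thus at most $C(N/M)(N/N')$. By (17) and the regularity of $I_0$,
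$$\sup_Q\pi^2\le C\,\frac M{N'}\cdot\frac NM\cdot\frac N{N'}=C(N/N')^2 .$$

(c) Bounded weights affect only the constants, so we may take $\sigma_i=1$. We use the matrix Chernoff bound (Tropp, 2012). Consider independent nonnegative definite $k\times k$ matrices of norm at most $R$, whose sum has mean $\mu\,\mathrm{Id}$. The eigenvalues of the sum lie in $[\mu/2,2\mu]$ with probability at least $1-2ke^{-\mu/(8R)}$. In an orthonormal basis of $W_M$ we have $\mu=N/(2n)$, $k\le CM$ and, by (a), $R\le CM/n$. ∎

The last lemma uses the median device of Nemirovsky and Yudin (1983).

**Lemma A.2.** *Let $D\le n^{1-c}$, and let $\theta\in\mathbb R^n$ be within $C\sqrt{D/n}$ of $W_D$ in maximum norm. Suppose that we observe independent variables with means $\theta_i$ and variances at most 2 on $G=\lceil\log^2n\rceil$ disjoint $(D,n/G)$-regular sets. Then there is an estimator $\hat\theta\in W_D$ with $\max_{i\le n}|\hat\theta_i-\theta_i|\le C\sqrt{D/n}\log n$ with probability at least $1-1/n$, for large $n$.*

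**Proof.** Compute the least squares fit in $W_D$ on each set. At any index $i\le n$, its bias is $O(\sqrt{D/n})$ by Lemma A.1(b). Its variance is $O(GD/n)$ by Lemma A.1(a) and regularity. By Chebyshev's inequality it is within $C\sqrt{GD/n}$ of $\theta_i$ with probability at least $3/4$.

By Hoeffding's inequality, the coordinatewise median of the $G$ fits has this accuracy at every $i$, except with probability $ne^{-G/8}$. Let $\hat\theta$ be the orthogonal projection of the median on $W_D$, and apply Lemma A.1(b) once more. ∎
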